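# Full versus Damped Averaging in Nonmonotone Trust Region Methods with Simple Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we show that the weights of the average-type nonmonotone test affect the best linear rate attainable by a trust region method with a scalar Hessian model. The objective functions are convex, with Lipschitz gradient, quadratic growth and known condition number $\kappa$. If all weights equal one, the test does not affect the asymptotic rate, and suitable scalars reduce the error by a factor $\epsilon$ in $O(\kappa\ln^2\kappa+\kappa^{0.787}\ln(1/\epsilon))$ iterations. If the weights are bounded by a constant less than one, and $\kappa$ and the dimension are large, then every deterministic choice of the scalars and radii needs $\Omega(\kappa^{4/5}\ln(1/\epsilon))$ iterations in the worst case for small $\epsilon$, even with exact line searches. Hence, at high accuracy, the full average is polynomially faster than every such damped average and than the monotone test.

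**Key words.** unconstrained optimization, trust region method, simple model, nonmonotone technique, linear convergence, lower complexity bound

**AMS(2010)** 65K05, 90C25, 90C60

## 1. Introduction

We study first-order methods for

$$\min_{x\in R^n} f(x). \tag{1.1}$$

The trust region method with simple model of Zhou, Sun and Zhang [16] generalizes the Barzilai-Borwein method [2]. Writing $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, it minimizes $q_k(s)=f_k+g_k^Ts+\frac12\gamma_k\|s\|^2$ over $\|s\|\le\Delta_k$, where $\gamma_k\ge0$. The solution is

$$s_k=-h_kg_k,\qquad h_k=\min\{1/\gamma_k,\ \Delta_k/\|g_k\|\}. \tag{1.2}$$

Such methods are usually combined with a nonmonotone test. Grippo, Lampariello and Lucidi [6] compare the trial value with the largest of several recent values. Zhang and Hager [15] compare it with the weighted average

$$C_0=f_0,\quad Q_0=1,\quad Q_{k+1}=\eta_kQ_k+1,\quad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}, \tag{1.3}$$

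where $0\le\eta_k\le\eta_{\max}\le1$. This rule is applied to trust regions in [11, 16]. The choice $\eta_k=0$ gives the monotone test. We call the average *full* if $\eta_k\equiv1$ and *damped* if $\eta_{\max}<1$.

The existing theory favors damping. The R-linear convergence theorem in [15] assumes $\eta_{\max}<1$, whereas the experiments in [16] use the full average. Complexity bounds for nonmonotone line searches [5] do not improve on the monotone ones, and Galli et al. [4] note that a rigorous bound showing nonmonotone line searches to be faster is still missing.

Recent work on stepsizes gives a way to measure the effect of a test. The silver schedule of Altschuler and Parrilo [1] has rate $O(k^{-p})$ on smooth convex functions, where $p=\log_2(1+\sqrt2)$ and $1/p=0.7864\ldots$. This rate is optimal for predetermined stepsizes [7]; earlier lower bounds include [8, 10]. Adaptive stepsizes can do better [3], so these lower bounds do not apply to trust region methods.

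The purpose of this paper is to separate the full average from the damped ones. We work with convex functions that have Lipschitz gradient and quadratic growth [12], with known constants and condition number $\kappa$. We prove two results.

(i) With the full average, a stepsize rule with a uniform linear rate at least $1/(8\kappa)$ can be followed without any rejection after an initial phase (Theorem 4.1). With silver stepsizes, each further digit of accuracy costs $O(\kappa^{1/p})$ iterations.

(ii) There is an absolute $\delta_0>0$ with the following property. If $\kappa$ is large and $\eta_{\max}\le1-\kappa^{-\delta_0}$, every deterministic rule needs $\Omega(\kappa^{4/5})$ accepted steps per digit on some function of sufficiently high dimension (Theorem 4.5). The rule may know $f$ on the whole affine space generated by the previous gradients.

To our knowledge, this is the first proof that the choice of weights in (1.3) changes the optimal worst-case linear rate of gradient-type methods by a power of $\kappa$.

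Three ingredients of the lower bound have precedents. Chains of one-sided Huber functions were used against predetermined stepsizes by Jung, Cho and Yun [8], and Ma and Chen [10] independently split a schedule at selected long steps. Limiting long steps by an overshoot is the mechanism of the anytime lower bounds in [8, 9, 14]. The maximum function in Section 3.2 follows Nemirovsky and Yudin [13]. We have two further difficulties. The chains must be built against a rule that sees entire search lines. Also, the bound must persist over arbitrarily many digits, although the rule may deliberately keep $C_k$ high in order to have long steps accepted later.

Section 2 states the algorithm and the class of rules. Section 3 constructs the hard functions. The two convergence theorems are proved in Section 4, and Section 5 contains some remarks.

## 2. Algorithm

We normalize the Lipschitz constant to one. For $\kappa\ge2$, let $\mathcal F_\kappa$ be the class of convex functions with 1-Lipschitz gradient and a minimizer $x^*$ such that

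$$f(x)-f^*\ge\frac1{2\kappa}\|x-x^*\|^2\quad\text{for all }x. \tag{2.1}$$

We write $e_k=f_k-f^*$ and $t_+=\max\{t,0\}$. The following is the method of [16] with the choice of $\gamma_k$ left open.

**Algorithm 2.1**

Step 0. Given $x_0$ and $\mu,c_1\in(0,1)$, set $k=0$ and $\Delta_0=\|g_0\|$.

Step 1. If $g_k=0$, stop. Otherwise choose $\gamma_k\ge0$.

Step 2. Compute $s_k$ by (1.2) and $\mathrm{Pred}(s_k)=q_k(0)-q_k(s_k)$.

Step 3. If $C_k-f(x_k+s_k)<\mu\,\mathrm{Pred}(s_k)$, set $\Delta_k:=c_1\Delta_k$ and go to Step 2.

Step 4. Set $x_{k+1}=x_k+s_k$. Choose $\Delta_{k+1}\ge\Delta_k$ and $\eta_k$, and update (1.3). Set $k:=k+1$ and go to Step 1.

The lower bound covers a larger class of methods.

**Definition 2.2** An *$\eta_{\max}$-admissible rule* on $R^n$ is a deterministic method $x_{k+1}=x_k-h_kg_k$, with $h_k\ge0$ and $\eta_k\in[0,\eta_{\max}]$, that satisfies $f_{k+1}\le C_k$ on every $f\in\mathcal F_\kappa$. Its choices before the evaluation of $g_{k+1}$ depend on $f$ only through $g_0,\dots,g_k$ and the restriction of $f$ to $x_0+\mathrm{span}\{g_0,\dots,g_k\}$.

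This class includes Algorithm 2.1 with the multi-point and function-value formulas for $\gamma_k$ in [16], and with any other radius update. It also includes exact and Wolfe line searches. Rejected trial steps are not counted.

**Lemma 2.3** *Suppose that $f\ge0$, $f_{k+1}\le C_k$ and $\eta_k\le1-1/M$ for all $k$. Then $f_k\le C_k\le C_{k-1}$, and*

$$\sum_{k\ge l}(C_k-f_k)\le(M+1)C_l. \tag{2.2}$$

*Moreover, if $f_k\le a$, then $(C_k-a)_+\le(1-1/M)(C_{k-1}-a)_+$.*

**Proof.** We have $Q_k\le M$ and $C_k=(1-1/Q_k)C_{k-1}+f_k/Q_k$. This gives the first and last assertions. It also gives $C_k-f_k\le M(C_{k-1}-C_k)$, and summing over $k>l$ yields (2.2). □

## 3. Construction of the Hard Functions

We first construct a block on which a constant reduction of the error is expensive. We then join many blocks. In this section $T$ is a sufficiently large integer, and $O(\cdot)$ hides absolute constants.

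### 3.1. A single block

The block has two kinds of pieces. *Walls* force long steps to increase the function. *Chains* blow up if the remaining steps are too long on average. The growth of the chains is described by

$$\sigma(u)=\frac18\left(\frac{((1-2\delta)u-\delta)_+}{1+2\delta}\right)^2,\qquad W(u)=\max\{\sigma(u),\ e^{-u}+(1-e^{-u})\sigma(u)\}.$$

**Lemma 3.1** *There exist $\delta\in(0,1/8)$, $\alpha\in(3/5,1)$ and $c>0$ such that*

$$\int_a^\infty\ln W(u)\,u^{-\alpha-1}du\ge c\min\{1,a^{-\alpha}\}\quad\text{for all }a>0. \tag{3.1}$$

**Proof.** First take $\delta=0$ and $\alpha=3/5$. We show that the integral over $(0,\infty)$ is positive. We have

$$\ln W(u)=\begin{cases}-u+\ln\left(1+\frac{u^2}8(e^u-1)\right),&u\le1.4,\\[2pt] \ln\frac{u^2}8+\ln\left(1+e^{-u}(8/u^2-1)_+\right),&u\ge1.4.\end{cases}$$

The first summands contribute

$$-\frac{1.4^{0.4}}{0.4}+1.4^{-0.6}\left(\frac{\ln0.245}{0.6}+\frac2{0.36}\right)>-0.236.$$

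For $u\le1.4$, put $y=\frac{u^3}8(1+0.4u)\le0.54$. Then

$$e^y-1\le y+0.61y^2\le\frac{u^3}8\left(1+\frac u2+\frac{u^2}6+\frac{u^3}{24}\right)\le\frac{u^2}8(e^u-1),$$

where the middle inequality follows from $0.144u^2\le0.1+u/6$. So the second summand is at least $y$ on this interval, and it contributes at least $1.4^{2.4}/19.2+1.4^{3.4}/68>0.162$.

For $u\ge1.4$, the second summand times $u^{-1.6}$ is nonnegative and nonincreasing. Its values at $u=1.5,1.6,\dots,2.4$ exceed

$$0.235,\ 0.168,\ 0.119,\ 0.084,\ 0.059,\ 0.041,\ 0.028,\ 0.019,\ 0.013,\ 0.008,$$

so it contributes more than $0.077$. The total exceeds $0.003$.

Uniformly in $\delta\le1/8$, we have $|\ln W(u)|\le u$ for $u\le1$ and $|\ln W(u)|=O(\ln(2+u))$ for $u\ge1$. By dominated convergence, the integral remains positive for some $\delta>0$ and $\alpha>3/5$. Finally, $\ln W$ is nonpositive up to the point where $\sigma=1$, and is positive and increasing beyond it. This gives (3.1). □

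We fix these constants and put $\beta=(1+\alpha)/2>4/5$. Note that $\ln W(u)$ is a Lipschitz function of $\ln u$, and that $\ln W(u)\le2\ln(1+u)$. Given $1\le V\le\sqrt T$, set

$$H=9\sqrt{VT},\quad\Lambda=\frac2H,\quad\Lambda_0=\frac1{T\ln^2T},\quad\tau_0=\lceil\delta^{-2}\rceil,\quad\tau_1=\left\lfloor\frac H{\ln^3T}\right\rfloor.$$

The block is a sum $A(\xi)=\sum w\,u(y)$ of *pieces* $u$ with weights $w>0$, in disjoint groups $y$ of variables. The norm is $\|\xi\|^2=\sum w\|y\|^2$. Thus a step $\xi_{k+1}=\xi_k-h_k\nabla A(\xi_k)$ acts on each piece by $y\leftarrow y-h_k\nabla u(y)$. We call $t_k=\sum_{l<k}h_l$ the *time*.

**Walls.** For $i=1,\dots,T$ there is a piece of weight $1/T$, in one variable starting at $0$:

$$a_i(y)=i-y+\tfrac12+\tfrac12(y-i)_+^2+\tfrac1{2T}(-y)_+^2.$$

It equals $\frac12(y-i-1)^2$ for $y\ge i$, and $a_i(y)\ge(y-i-1)^2/(8T)$ for all $y$. As long as $t_k\le i$, its variable equals $t_k$.

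**Chains.** For each integer *scale* $\tau\in[\tau_0,\tau_1]$, put $P=1/(\delta\tau)\le\delta$ and $S=\lceil10\tau\ln T\rceil$. Since $T$ is large,

$$\max\{\Lambda S,\ \Lambda_0T\}\le\delta\tau/S\le\delta. \tag{3.2}$$

A *ramp* is a convex $C^1$ function that vanishes on $(-\infty,0]$. Let $R_{a,b}$ be the ramp whose second derivative is $P$ on $[a,b]$ and zero elsewhere. A chain of scale $\tau$ is a piece

$$u(y)=\frac12\sum_{l=0}^m\Lambda_ly_l^2+\sum_{l=1}^m\psi_l(y_{l-1}-y_l)+\chi(y_m).$$

Here $\Lambda_1=\Lambda_0$, $\Lambda_l=\Lambda$ for $l\ge2$, each $\psi_l$ has the form $R_{a,b}$, and $\chi$ is a ramp with $\chi''\le1$. The *speed* $q$ of the chain is the largest slope of $\psi_m$, and its *mass* is $wq^2$.

Initially each scale has $T$ chains, called *sources* and indexed by $i=0,\dots,T-1$. Source $i$ has

$$w=T^{-5},\quad m=1,\quad\psi_1=R_{0,1/P},\quad\chi=R_{i,T},$$

and starts at $y=(2T,0)$.

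**Refinement.** After seeing $h_k$, and before revealing $\nabla A(\xi_{k+1})$, we modify some chains. Suppose that a chain of weight $w$ has $\chi=R_{a,b}$, that $y_m\le a$ at $\xi_0,\dots,\xi_k$, and that the step takes $y_m$ to $Y^+\in[a,b]$. We replace the chain by finitely many copies whose weights sum to $w$. The copies are of three types.

- A *kept* copy has $R_{Y^+,b}$ in place of $\chi$.
- A *converted* copy, with a speed $0<q'\le P(Y^+-a)$, has a new variable $y_{m+1}$ that has been zero so far. Its term $\chi(y_m)$ is replaced by
$$R_{a,a+q'/P}(y_m-y_{m+1})+\tfrac\Lambda2y_{m+1}^2+R_{0,\infty}(y_{m+1}).$$
- One *remainder* has weight at least $Pw$. Its ramp is chosen so that, when the new variables are zero, the weighted sum of all the replacement terms equals $wR_{a,b}(y_m)$.

When the new variables are zero, each term of the first two types has second derivative between $0$ and $R_{a,b}''$. Hence the ramp of the remainder is convex and has second derivative at most $wP/(Pw)=1$.

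The old space is embedded isometrically in the new one by giving all copies the same values and setting the new variables to zero.

**Lemma 3.2** *Every version of $A$ is convex with 2-Lipschitz gradient. It has minimum value zero at a point $\xi^*$ of the initial space, and*

$$A(\xi)\ge\tfrac12\Lambda_0\|\xi-\xi^*\|^2,\qquad A(\xi_0)\le0.6T,\qquad\|\xi_0-\xi^*\|\le2T.$$

*A refinement changes neither $A$ on the old space nor the gradients at $\xi_0,\dots,\xi_k$.*

**Proof.** A wall has curvature at most $1$. A chain has curvature at most $\Lambda+4P+1\le2$ and vanishes at the origin. The chains have total weight at most $T^{-3}$ and initial values at most $3T$. These facts give the first assertions. The last assertion follows from the choice of the remainder, since all replacement terms have zero derivative when $y_m\le a$ and $y_{m+1}=0$. □

**Lemma 3.3** *The refinements can be chosen, using only $h_0,\dots,h_k$ at step $k$, so that the following holds. If $t_k\le T/2$ and $A(\xi_l)\le T^2$ for $l\le k$, then for every scale $\tau$,*

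$$\sum_{l<k}\ln W(h_l/\tau)\le7\ln T+\frac{2k}{\delta\tau}. \tag{3.23a}$$

**Proof.** Fix $\tau$. No refinement is made once the time exceeds $T/2$. Let $Y$ denote the current value of the last variable $y_m$ of a chain. Call the chain *ready* if

- $Y$ is the largest value of $y_m$ so far;
- $\chi=R_{Y,b}$, where $b=T$ if $m=1$ and $b=\infty$ otherwise;
- $\psi_m'(y_{m-1}-y_m)=q$ and $\Lambda_mY\le q\delta\tau/S$.

A step $h$ moves the last variable of a ready chain to

$$Y^+\in[\,Y+(1-\delta)qh,\ Y+qh\,]. \tag{3.3}$$

An *expiry* of the chain is a time up to which it stays ready if it is kept at every step.

We use one elementary estimate. Suppose that $y_{m-1}=X\ge0$ and $y_m=0$ at some iterate, and that $\chi'$ vanishes at this and the following iterates. The link $\psi_{m-1}$, if present, can only increase $y_{m-1}$. By induction on the steps, after an elapsed time $t\le1/\Lambda_m$ we have

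$$y_{m-1}\ge X-(\Lambda_{m-1}X+q)t,\qquad0\le y_m\le qt. \tag{3.4}$$

For a source, (3.4) gives $y_0-y_1\ge T/2\ge1/P$ up to time $T/2$. With (3.2), a ready source therefore stays ready as long as we refine, and we give it expiry $\infty$.

Now convert a ready chain at a step $h$ with $\sigma(h/\tau)>0$. For $s\in\{1,\dots,S\}$, choose the speed

$$q_s=q\,\frac{(1-2\delta)h-\delta\tau}{2s+\delta\tau}.$$

By (3.2) and (3.3), $S\Lambda_mY^+\le\delta q\tau+\delta qh$. Applying (3.4) to the new chain, for elapsed times $t\le s$ we obtain

$$y_m-y_{m+1}-Y\ge(1-\delta)qh-\delta q\tau-\delta qh-2q_ss=q_s/P.$$

So this speed is allowed, and the new chain is ready with expiry $t_{k+1}+s$.

Let $Z$ be an exponential random variable with mean $\tau$, and put $p_s=\Pr(\lceil Z\rceil=s)$. Since $\mathbb EZ^2=2\tau^2$ and $\delta\tau\ge1$,

$$\sum_sp_s(2s+\delta\tau)^2\le8\tau^2(1+2\delta)^2.$$

Consequently, one unit of mass can be converted into masses $\sigma(h/\tau)p_s$ with expiries $t_{k+1}+s$, for $s=1,\dots,S$. The weight used for these copies is at most the weight available.

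We maintain the following invariant:

$$\text{for all }t\ge0,\text{ the ready chains with expiry}\ge t_k+t\text{ have mass at least }m_ke^{-t/\tau}. \tag{3.5}$$

Source $0$ gives (3.5) with $m_0=T^{-5}$. A ready chain has $\psi_m\ge q^2/(2P)\ge q^2$, so $m_k\le A(\xi_k)$. If $m_k>T^2$, we stop refining this scale.

Otherwise put $u=h_k/\tau$, and select the mass $m_k$ with the latest expiries, splitting chains into identical copies if necessary. A fraction $P$ of each selected chain is reserved for its remainder. If $\sigma(u)\ge1$, convert all the rest. If $\sigma(u)<1$, keep the fraction $e^{-u}$ with the latest expiries, and convert the rest when $\sigma(u)>0$.

In the second case, the kept mass with expiry at least $t_{k+1}+t$ is at least $(1-P)m_ke^{-u}e^{-t/\tau}$. The converted mass also has the exponential tail required in (3.5), except for the part corresponding to $Z>S$. This missing part has mass at most $\sigma(u)m_ke^{-S/\tau}\le T^{-6}$.

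We supply the missing part from an unused source. If $\sigma(u)>0$, then $h_k\ge\delta\tau\ge8$. The sources that have not yet reached their ramps share a common value of $y_1$, and this value reaches a new integer $i$ during the step. Refining source $i$ with one kept copy gives ready mass $(1-P)T^{-5}\ge T^{-6}$ with expiry $\infty$.

Thus (3.5) holds at step $k+1$ with $m_{k+1}=(1-P)W(u)m_k$. The assertion follows from $m_k\le T^2$ and $\ln(1-P)\ge-2P$. □

**Proposition 3.4** *Use the refinements of Lemma 3.3. Then $A(\xi_k)\ge T/8$ whenever $t_k\le T/2$. Suppose that $N_1$ is the first index with $t_{N_1}>T/2$, and that*

$$A(\xi_k)\le VT\ \ (k<N_1),\qquad\sum_{k<N_1,\ h_k>H}\big(A(\xi_{k+1})-A(\xi_k)\big)\le VT. \tag{3.6}$$

*Then $N_1\ge T^\beta/(V\ln^5T)$.*

**Proof.** The walls with $i\ge t_k$ contribute $\frac1T\sum_{i\ge t_k}(i-t_k+\frac12)\ge T/8$. This proves the first assertion.

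Consider a step $h=h_k>H$ with $k<N_1$. We bound the change of each piece from below.

A wall with $y\ge i$ does not decrease. Indeed, its distance from the minimizer is multiplied by $h-1\ge2\sqrt T$, and $a_i\ge(y-i-1)^2/(8T)$. A wall with $y<i$ decreases by at most $h(a_i')^2\le h(2+4a_i/T)$. A wall with $i\ge t_k$ changes by exactly $-h+\frac12(t_k+h-i)_+^2$. By convexity in $h$,

$$\frac1{2T}\sum_{i\ge t_k}(t_k+h-i)_+^2\ge\frac hH\cdot\frac{(H-1)^3}{6T}\ge\frac{hH^2}{7T}.$$

A chain is $\Lambda$-strongly convex in the variables $y_l$ with $l\ge2$, and $\Lambda h\ge2$. So it decreases by at most $h[(\partial_0u)^2+(\partial_1u)^2]$. The ramps acting on $y_0$ and $y_1$ have slopes at most $T$, because their curvature is at most one and is supported in $[0,T]$. Hence the decrease is at most $h(4T^2+4\Lambda_0u)$.

Summing with the weights gives

$$A(\xi_{k+1})-A(\xi_k)\ge h\left(\frac{81V}7-3-4V\right)\ge4Vh.$$

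By (3.6), the steps longer than $H$ take total time at most $T/4$. Therefore the steps $h_l\le H$ with $l<N_1-1$ take total time at least $T/4-H\ge T/5$.

Since $\ln W$ is Lipschitz in $\ln u$, Lemma 3.3 extends to all real $\tau\in[\tau_0,\tau_1]$:

$$\sum_{l<N_1-1}\ln W(h_l/\tau)\le7\ln T+O(N_1/\tau). \tag{3.7}$$

For $0\le h\le T$, the substitution $u=h/\tau$ and (3.1) give

$$\int_{\tau_0}^{\tau_1}\ln W(h/\tau)\,\tau^{\alpha-1}d\tau\ge c\min\{h,\tau_1\}^\alpha-O(\ln T),$$

where the error term bounds the integral over $(0,\tau_0)$ from above. If $h\le H$, then $\min\{h,\tau_1\}^\alpha\ge h\tau_1^\alpha/H$. Multiplying (3.7) by $\tau^{\alpha-1}$ and integrating, we obtain

$$\frac{cT\tau_1^\alpha}{5H}\le O\big((N_1+\tau_1^\alpha)\ln T\big).$$

Since $T/H\ge T^{1/4}/9$, it follows that $N_1=\Omega(TH^{\alpha-1}/\ln^4T)$. This implies the claim. □

### 3.2. Joining the blocks

A direct sum of blocks would allow a rule to keep $C_k$ high on one block while taking long steps on the others. We prevent this by keeping each block frozen until the reference value has fallen to its level.

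The tool is the *gate*, defined for $a\ge0$ and $b>0$ by

$$\Gamma(a,b)=a+\min_{t\ge b}\left(t+\frac{a^2}t\right)=\begin{cases}3a,&a\ge b,\\ a+b+a^2/b,&a\le b.\end{cases}$$

It is convex, $C^1$ and nondecreasing in both arguments, and

$$\max\{3a,\ a+b\}\le\Gamma\le3a+b,\qquad1\le\partial_a\Gamma\le3,\qquad\partial_b\Gamma=(1-a^2/b^2)_+. \tag{3.8}$$

The gate is *closed* if $a\ge b$. In that case its second argument contributes nothing to the gradient.

Let $K\le T$ be a large integer. On $R^K$, put $z_i^*=3-i/K$ and define

$$\hat B(z)=\max\Big\{\|z\|-3\sqrt K,\ \max_i|z_i-z_i^*|\Big\},$$

$$B(z)=\min_y\big\{\hat B(y)+2K\|y-z\|^2\big\}+\tfrac12\big(\|z\|-3\sqrt K\big)_+^2.$$

**Lemma 3.5** *The function $B$ is convex with $(4K+1)$-Lipschitz gradient, and*

$$B(z^*)=0,\qquad B(0)\le3,\qquad B(z)\ge\|z-z^*\|^2/(24K).$$

*If $z_i=\dots=z_K=0$, then $B(z)\ge7/4$ and $\partial_lB(z)=0$ for $l>i$. If in addition $\|z\|>7\sqrt K$, then $\partial_iB(z)=0$.*

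**Proof.** The first term of $B$ is a Moreau envelope of the 1-Lipschitz function $\hat B$. Its minimizer $y$ satisfies $\|y-z\|\le1/(4K)$, and its gradient is $4K(z-y)\in\partial\hat B(y)$.

Put $d=\|z-z^*\|$. The envelope is at least $\min\{d/(2\sqrt K),Kd^2/2\}$, which gives the growth bound for $d\le12\sqrt K$. For larger $d$, the second term is at least $d^2/8$.

Suppose that $z_i=\dots=z_K=0$. Then $\hat B(z)\ge2$, so $B(z)\ge7/4$. For $l>i$, the term $|y_l-z_l^*|$ is smaller than $|y_i-z_i^*|$ and is therefore inactive. The $l$th component of the gradient is then a nonnegative multiple of $y_l$. It also equals $-4Ky_l$, so it is zero. If $\|z\|>7\sqrt K$, the $i$th term is dominated by the norm term, and the same argument applies to $i$. □

Let $r_j=T^{-3(j-1)}$ and $x=(z^1,\xi^1,\dots,z^J,\xi^J)$. Write $x^{<j}$ for the variables preceding $z^j$. Using a separate copy of the block for each $j$, define

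$$A_j=\frac{r_j^2}{2T}A\Big(\xi^*+\frac{\sqrt{2T}}{r_j}\xi^j\Big),\qquad B_j=r_j^2B\Big(z^*+\frac{z^j}{r_j}\Big).$$

The starting point $x_0$ corresponds to $\xi_0$ in each block and to $0$ in each copy of $B$. There $A_j\le0.3r_j^2$, $B_j\le3r_j^2$, and $\|\xi^j\|,\|z^j\|\le Tr_j$.

Let $\varphi_{a,b}$ be the ramp with second derivative one on $[a,b]$ and zero elsewhere. Put $D_1=P_1=0$ and, for $j\ge2$,

$$D_j=\varphi_{r_j,2r_j}(\|x^{<j}\|),\qquad P_j=\varphi_{0,Tr_j}(\|\xi^{j-1}\|).$$

The hard function is $f=F_1$, where $F_{J+1}=r_{J+1}^2$ and

$$F_j=P_j+\Gamma\Big(D_j,\ \Gamma\big(B_j,\ \Gamma(A_j,F_{j+1})\big)\Big). \tag{3.33a}$$

We refer to these three gates as the $D_j$-gate, the $B_j$-gate and the $A_j$-gate.

**Lemma 3.6** *The function $f$ is convex, and its gradient is Lipschitz with a constant $L=O(K)$ independent of $J$. It is minimized at $0$, and*

$$f(x)-f^*\ge\sum_j(A_j+B_j)\ge\tfrac12\Lambda_0\|x\|^2. \tag{3.9}$$

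*If all variables after $\xi^j$ have their starting values, then*

$$F_{j+1}=O(T^{-2})\,r_j\big(\|x^{<j+1}\|+r_j\big). \tag{3.10}$$

**Proof.** Convexity and (3.9) follow from the properties of $\Gamma$ and Lemmas 3.2 and 3.5. By (3.8),

$$F_{j+1}\le r_{J+1}^2+3\sum_{l>j}(P_l+D_l+B_l+A_l).$$

Since $P_l+D_l\le2Tr_l\|x^{<l}\|$, this gives (3.10).

It remains to bound the second derivative of $f$ along a line with unit direction. We denote derivatives along the line by primes; second derivatives exist almost everywhere. For each $\phi\in\{A_j,B_j,P_j,D_j\}$ there is a number $\lambda_\phi$, depending on the point and the direction, such that

$$\phi''\le\lambda_\phi,\qquad(\phi')^2\le2\lambda_\phi\phi,\qquad\sum_\phi\lambda_\phi=O(K).$$

For $A_j$, $B_j$ and $P_j$, take the Lipschitz constant of the gradient times the squared norm of the relevant part of the direction. For $D_j$, take $2r_j/\|x^{<j}\|$ if $\|x^{<j}\|\ge r_j$, and zero otherwise. The nonzero values of the latter kind decrease at least geometrically in $j$.

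The second argument $b$ of any gate is at least the sum of the functions $\phi$ that occur in it. By the Cauchy-Schwarz inequality, $(b')^2=O(K)\,b$. Write $\omega=\partial_b\Gamma$. A closed gate has no curvature, and the curvature of an open gate contributes

$$\frac2b\Big(a'-\frac abb'\Big)^2\le8\lambda_a+O(K)(1-\omega).$$

In $f''$, this contribution is multiplied by the product of the factors $\omega$ of the enclosing gates. The resulting multiples of $1-\omega$ telescope and have sum at most one. Each $\phi''$ enters $f''$ with a coefficient at most $3$. Hence $f''=O(K)$. □

## 4. Convergence Analysis

We first show that the full average does not restrict the asymptotic rate.

**Theorem 4.1** *Suppose that a rule with positive stepsizes, run without any test, satisfies $e_k\le Ge^{-rk}e_0$ for all $k$, all $f\in\mathcal F_\kappa$ and all starting points, where $G\ge1$ and $r\ge1/(8\kappa)$. Put $k_0=\lceil8\kappa\ln(80\kappa^{3/2}G)\rceil$.*

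*Run Algorithm 2.1 with $\eta_k\ge1-1/(20\kappa)$, for example with $\eta_k\equiv1$. Take $\gamma_k=1$ for $k<k_0$. Afterwards let $1/\gamma_k$ be the stepsizes of the given rule started at $x_{k_0}$. Then no step is rejected, and $e_k\le e^{-r(k-k_0)}e_0$ for $k\ge k_0$.*

**Proof.** Convexity and (2.1) give $\|g_k\|^2\ge e_k/(2\kappa)$. A unit step does not increase the gradient norm, and it decreases $f$ by at least $\frac12\|g_k\|^2=\mathrm{Pred}(s_k)$. So the first $k_0$ steps lie in the trust region and are accepted, and $e_{k_0}\le e^{-k_0/(4\kappa)}e_0$.

The weight of $f_0$ in $C_k$ is $\eta_0\cdots\eta_{k-1}/Q_k$. Hence

$$C_k-f^*\ge\frac{e^{-k/(16\kappa)}}{k+1}e_0\ge\frac{e^{-k/(8\kappa)}}{16\kappa}e_0. \tag{4.1}$$

For $k\ge k_0$, the errors before and after the step proposed by the rule are at most

$$E=Ge^{-k_0/(8\kappa)}e^{-k/(8\kappa)}e_0\le\frac{e^{-k/(8\kappa)}}{80\kappa^{3/2}}e_0.$$

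By (2.1), the step has length at most $2\sqrt{2\kappa E}$. Since $E\le e_0/(6400\kappa^3)$, this length is at most $\|g_0\|\le\Delta_k$. Also $\|g_k\|\le\sqrt{2E}$, so $\mathrm{Pred}(s_k)\le4\sqrt\kappa E$. By (4.1),

$$e_{k+1}+\mu\,\mathrm{Pred}(s_k)\le5\sqrt\kappa E\le C_k-f^*,$$

and the step is accepted. The error bound follows from $Ge^{-k_0/(4\kappa)}\le1$. □

**Corollary 4.2** *With $\eta_k\equiv1$, there are scalars $\gamma_k$, depending only on $k$ and $\kappa$, for which Algorithm 2.1 attains $e_k\le\epsilon e_0$ on $\mathcal F_\kappa$ within $O(\kappa\ln^2\kappa+\kappa^{1/p}\ln(1/\epsilon))$ iterations and function evaluations.*

**Proof.** The silver schedules are defined by $\mathbf h^{(1)}=(\sqrt2)$ and

$$\mathbf h^{(m+1)}=\big(\mathbf h^{(m)},\ 1+(1+\sqrt2)^{m-1},\ \mathbf h^{(m)}\big).$$

By [1], for a convex function with 1-Lipschitz gradient, the $\ell=2^m-1$ steps of $\mathbf h^{(m)}$ give $e_\ell\le\|x_0-x^*\|^2/(2\ell^p)$. On $\mathcal F_\kappa$ this is at most $\kappa e_0/\ell^p$. Choose the smallest $m$ with $\ell^p\ge e\kappa$, and repeat the schedule. Then $\ell\le8\kappa$ and $\ell=O(\kappa^{1/p})$.

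Every prefix of the schedule consists of at most $m$ complete schedules and $m$ single steps. A complete schedule multiplies the error by at most $\kappa$. A single step $h=O(\kappa)$ multiplies it by at most $1+h^2$. Thus Theorem 4.1 applies with $r=1/\ell$ and $\ln G=O(\ln^2\kappa)$. □

We now turn to damped averages. Fix $\delta_0\in(0,1/20)$ so small that $(1-2\delta_0)\beta-5\delta_0>4/5$. For large $\kappa$, put

$$M=\kappa^{\delta_0},\qquad K=\lceil8M\ln\kappa\rceil,\qquad T=\lfloor\kappa^{1-2\delta_0}\rfloor,\qquad V=\kappa^{5\delta_0}.$$

Then $L/\Lambda_0\le\kappa$, so $f/L\in\mathcal F_\kappa$ by Lemma 3.6. We apply an admissible rule with $\eta_{\max}\le1-1/M$ to $f/L$. After rescaling the stepsizes, we may regard it as acting on $f$, and Lemma 2.3 applies.

The run is divided into consecutive phases: a waiting phase for $j=1$, a working phase for $j=1$, a waiting phase for $j=2$, and so on.

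- *Waiting phase $j$* ends at the first iterate at which the last coordinate of $z^j$ has moved.
- *Working phase $j$* ends at the first iterate at which the time of block $j$ exceeds $T/2$.

Block $j$ is refined only during working phase $j$. The next two lemmas are proved together by induction on $j$. In both, $\bar f_j=c_2K^3r_j^2$, where $c_2$ is a sufficiently large absolute constant.

**Lemma 4.3** *During waiting phase $j$, the variable $\xi^j$ and all later variables keep their starting values. When the phase ends, $C_k\le2\bar f_j$.*

**Proof.** At the beginning of the phase, $z^j$ and all later variables have their starting values, by Lemma 4.4 for $j-1$ if $j>1$. Consider an iterate of the phase. If the $D_j$-gate is closed, none of these variables moves.

Suppose that the $D_j$-gate is open. By (3.8),

$$r_j\|x^{<j}\|-2r_j^2\le D_j\le3B_j+0.9r_j^2+F_{j+1}.$$

Lemma 3.5 gives $B_j\ge\frac74r_j^2$ and $r_j\|z^j\|=O(K)B_j$. Hence (3.10) yields

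$$F_{j+1}=O(T^{-2})\,r_j\|x^{<j}\|+O(B_j/T).$$

Combining the two estimates, we get

$$r_j\|x^{<j}\|=O(B_j),\qquad F_{j+1}=O(B_j/T). \tag{4.2}$$

Therefore $\Gamma(A_j,F_{j+1})\le0.9r_j^2+O(B_j/T)\le B_j$, so the $B_j$-gate is closed. This proves the first assertion. It also shows that $z^j$ moves along a multiple of $\nabla B_j$.

By Lemma 3.5, the coordinates of $z^j$ start to move one at a time. A new coordinate can start only at an iterate where the $D_j$-gate is open and $\|z^j\|\le10\sqrt Kr_j$. At such an iterate $B_j=O(K)r_j^2$. By (4.2), the vector $v=(x^{<j},z^j)$ then has norm $O(K)r_j$.

As a function of $v$, the function $f$ is minimized at $v=0$, where it equals $\Gamma(A_j,F_{j+1})\le r_j^2$. Thus

$$f_k\le r_j^2+\tfrac L2\|v\|^2\le\bar f_j.$$

A completed phase contains at least $K$ such iterates. If $j>1$, the phase begins with $C_k\le2\bar f_{j-1}=2T^6\bar f_j$. By Lemma 2.3, it ends with

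$$C_k-\bar f_j\le2T^6(1-1/M)^{K-1}\bar f_j\le\bar f_j.$$

If $j=1$, we already have $C_0=f_0\le10\le\bar f_1$. □

**Lemma 4.4** *During working phase $j$, all variables after $\xi^j$ keep their starting values, and $A_j\ge r_j^2/16$. If the phase is completed, it contains at least $6\kappa^{4/5}\ln T$ steps.*

**Proof.** By Lemma 4.3 and (3.9), the iterates of the phase, including its endpoint, satisfy

$$f_k\le2\bar f_j,\qquad\|x_k\|\le Tr_j. \tag{4.3}$$

While the time of the block is at most $T/2$, Proposition 3.4 gives $A_j\ge r_j^2/16$, and (3.10) gives $F_{j+1}=O(r_j^2/T)$. So the $A_j$-gate is closed and the later variables do not move. The variable $\xi^j$ takes a gradient step on $A_j$ with stepsize

$$\tilde h_k=3\Theta_kh_k,$$

where $\Theta_k\in[0,1]$ is the product of the factors $\partial_b\Gamma$ of the enclosing gates. We measure the time of the block, and choose its refinements, using the stepsizes $\tilde h_k$.

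It remains to verify (3.6). Let $v=(x^{<j},z^j)$. By (4.3), every $P_l$ with $l\le j$ is in its quadratic range. Hence

$$\sum_{l\le j}(P_l+B_l)\ge\frac{\|v\|^2}{24K}. \tag{4.4}$$

The $A_j$-gate remains closed when $v$ is replaced by its minimizing value $0$. Using (3.8) and (4.4), we obtain

$$f_k\le3A_j(\xi_k^j)+\frac L2\|v_k\|^2,\qquad f_{k+1}\ge3A_j(\xi_{k+1}^j)+\frac{\|v_{k+1}\|^2}{24K}. \tag{4.5}$$

The gradient $\nabla_vf(x_k)$ is a nonnegative combination of gradients of nonnegative convex functions that vanish at $v=0$. In this combination, each $P_l$ and $B_l$ with $l\le j$ has coefficient at least $\Theta_k$. By (4.4),

$$v_k^T\nabla_vf(x_k)\ge\frac{\Theta_k\|v_k\|^2}{24K},\qquad\text{so}\qquad\|v_{k+1}\|\ge\Big(\frac{\tilde h_k}{72K}-1\Big)\|v_k\|.$$

Suppose that $\tilde h_k>H$. Since $L=O(K)$ and $K^4=o(H^2)$, we get $\|v_{k+1}\|^2/(24K)\ge\frac L2\|v_k\|^2$. Then (4.5) gives

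$$3\big(A_j(\xi_{k+1}^j)-A_j(\xi_k^j)\big)\le f_{k+1}-f_k\le C_k-f_k.$$

By (2.2), the sum of the right-hand sides over the phase is at most $2(M+1)\bar f_j$. For large $\kappa$ this is at most $Vr_j^2/2$. Together with (4.3), this is (3.6) after undoing the scaling of $A_j$.

Proposition 3.4 now gives at least $T^\beta/(V\ln^5T)$ steps. By the choice of $\delta_0$, this exceeds $6\kappa^{4/5}\ln T$. □

**Theorem 4.5** *There are absolute constants $\delta_0>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\eta_{\max}\le1-\kappa^{-\delta_0}$ and $N\ge1$. There is a dimension $n=n(\kappa,N)$ such that, for every $\eta_{\max}$-admissible rule on $R^n$, some $f\in\mathcal F_\kappa$ and some $x_0$ satisfy*

$$f(x_k)-f^*\ge\frac1{160}\exp\left(-\frac k{\kappa^{4/5}}\right)\big(f(x_0)-f^*\big),\qquad0\le k\le N. \tag{4.6}$$

**Proof.** Take $J=N+1$ and run the rule for $N$ steps while refining as above. The number of variables created is bounded in terms of $\kappa$ and $N$ alone. So all the spaces can be placed, nested, in one $R^n$ fixed in advance. We extend each version of $f/L$ to $R^n$ by adding $\frac12\|\cdot\|^2$ on the unused orthogonal complement. Every version then belongs to $\mathcal F_\kappa$.

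Outside $A_j$, the function $f$ depends on $\xi^j$ only through $\|\xi^j\|$. By Lemma 3.2, later refinements therefore preserve $g_0,\dots,g_k$ and the restriction of $f$ to the space present at step $k$. This space contains $x_0+\mathrm{span}\{g_0,\dots,g_k\}$. Hence the rule generates the same iterates when it is applied to the final function from the start.

Suppose that $x_k$ belongs to waiting or working phase $j$. By (3.9) and Lemmas 4.3 and 4.4,

$$f_k-f^*\ge\frac{r_j^2}{16}=\frac{T^{-6(j-1)}}{16},\qquad k\ge6(j-1)\kappa^{4/5}\ln T.$$

Since $f_0-f^*\le10$, we obtain (4.6). This completes the proof. □

Every fixed $\eta_{\max}<1$ satisfies the hypothesis of Theorem 4.5 for large $\kappa$. Reducing the error by a factor $\epsilon$ then requires at least $\kappa^{4/5}\ln(1/(160\epsilon))$ accepted steps in the worst case. Once $\ln(1/\epsilon)\ge\kappa^{1-1/p}\ln^2\kappa$, this exceeds the bound of Corollary 4.2 by a factor $\Omega(\kappa^{4/5-1/p})$, where $4/5-1/p>0.013$.

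## 5. Conclusion

We have compared the weights of the average-type test for trust region methods with simple model, on smooth convex functions with quadratic growth. The full average preserves the asymptotic rate of any sufficiently fast stepsize rule. A fixed amount of damping costs every deterministic rule a power of $\kappa$ in the worst case. In terms of the memory $1/(1-\eta)$ of a constant weight $\eta$, a memory of $20\kappa$ avoids this loss, while a memory of $\kappa^{\delta_0}$ does not.

The results have several limits. The upper bound uses silver stepsizes and says nothing about the particular Barzilai-Borwein scalars of [16]. The hard functions are not strongly convex, and their dimension grows with the number of iterations. The lower bound does not cover randomized rules or the maximum rule of [6], for which Lemma 2.3 fails. We do not claim that the exponent $4/5$ is sharp.
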